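# A critical tuning constant for counting change-points by LASSO methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear regression with change-points, let each candidate segment $I$ be fitted by a LASSO-type or adaptive LASSO estimator with tuning parameter $\lambda|I|^\rho$, $0<\rho\le 1/2$. We minimize the total penalized sum over all segmentations, with no penalty on the number of change-points and no minimal segment length. A sharp transition occurs at a value of $\lambda$ that does not depend on the sample size. Below it, false change-points have positive density. The critical value is finite if and only if the errors have a weak moment of order $2/\rho$. Above it, the estimated segmentation is within $O_P(1)$ of the true one if and only if the ordinary moment of that order is finite. Under this last condition, for every $\lambda>0$, an added penalty that diverges arbitrarily slowly gives the exact number of change-points. For the LASSO with a Gaussian mean $\mu$, $0<|\mu|\le\sigma$, the critical value is $2\sigma\sqrt{2\log(\sigma^2/\mu^2)}+O(\sigma)$.

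## 1. Introduction

In an a posteriori change-point problem, the sample has to be cut into segments on which a regression model is stable. Least squares (LS) cannot decide how many cuts to make, because a further cut never increases the residual sum. One therefore charges a price $B_n$ for each change-point.

If short segments are allowed, this price must be at least of the order of the largest squared error, which two cuts can isolate. It is of order $\log n$ for Gaussian errors (Yao, 1988; Zheng et al., 2022), and a power of $n$ for errors with polynomial tails. Smaller prices are possible with a minimal segment length (Ding et al., 2017) or, under heavy tails, with a bounded loss (Fearnhead and Rigaill, 2019). The length-dependent penalties of Zhang and Siegmund (2007) and Verzelen et al. (2023) still charge order $\log n$ for each short segment.

Ciuperca (2014) proposed to select variables and locate change-points together. Each segment $I$ is fitted by a LASSO-type estimator (Tibshirani, 1996; Knight and Fu, 2000) or by the adaptive LASSO (Zou, 2006), and the penalized sums are added. The tuning parameter is $O(|I|^{1/2})$, and equals $|I|^\rho$ in her simulations. The number of change-points is chosen by a second penalty, with $n^{1/2}\ll B_n\ll n^{3/4}$, for change-points at least $n^{3/4}$ apart. Later high-dimensional methods (Leonardi and Bühlmann, 2016; Xu et al., 2024) also use the tuning $\lambda|I|^{1/2}$. They leave the LASSO term out of the segment cost, and add both a price per segment and a minimal length.

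The function $|I|^\rho$ is strictly concave in the length, so in Ciuperca's criterion a cut already has a cost. This suggests a question that we have not seen asked: **is the second penalty needed at all?** An isolated cut in the middle of the sample costs order $n^\rho$. Closely spaced cuts, however, cost only a constant each, and there are exponentially many ways to place them.

We answer the question for both families of estimators, with $\lambda$ constant.

- There is a critical constant $\lambda_c>0$. It is finite exactly when $P(|\varepsilon|>t)=O(t^{-2/\rho})$ (Theorem 1).
- Below $\lambda_c$, the number of false change-points is linear. Above it, the whole segmentation is recovered up to $O_P(1)$ exactly when $E|\varepsilon|^{2/\rho}<\infty$ (Theorem 3). For square-root tuning this is the fourth moment.
- Under that moment condition, the number of change-points is estimated consistently for every $\lambda>0$ and every $1\ll B_n\ll\Delta_n$, where the minimal spacing need only satisfy $\Delta_n\gg n^\rho$. The moment condition is necessary for recovering both number and locations throughout this range (Theorem 4).
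- In the Gaussian location model, $\lambda_c$ is determined up to an additive $O(\sigma)$ (Theorem 5).

The proofs view the criterion as a zero-temperature relative of the disordered pinning model with stretched-exponential returns. Lacoin (2017) studied the order of the transition in that model for disorder with exponential moments, and Torri (2016) studied scaling limits for very heavy tails. There the rewards are independent and attached to sites. Here they are nonlinear functions of whole, overlapping segments.

Two ideas are borrowed from that field. Our dyadic recursion is a variant of the one of Derrida and Retaux (2014). Concentration for configurations with a given number of cuts goes back to Giacomin and Toninelli (2005) and is also used by Lacoin. The finiteness of $\lambda_c$ is analogous to the linear growth of greedy lattice animals (Cox et al., 1993; Baslingker et al., 2026).

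Section 2 gives the model. Section 3 states the general results, and Section 4 treats the Gaussian example. All proofs are in the Appendix. They use no result of Ciuperca (2014), so they are unaffected by the gap reported by Chen and Nkurunziza (2014).

## 2. Model

We observe
$$Y_i=X_i'\phi_r^0+\varepsilon_i,\qquad l^0_{r-1}<i\le l^0_r,\quad r=1,\dots,K_0+1,$$
where $l_0^0=0$ and $l^0_{K_0+1}=n$. The number $K_0\ge0$ and the vectors $\phi_r^0\in\mathbb R^p$ are fixed. Regime $r$ has length $n_r=l_r^0-l_{r-1}^0$, and $\Delta_n=\min_r n_r$. Fix $\rho\in(0,1/2]$ and put $d=1/\rho$. The following assumptions hold throughout.

**(H1)** $\phi_r^0\ne0$ and $\phi_r^0\neq\phi^0_{r+1}$ for all $r$, and $\Delta_n/n^\rho\to\infty$.

**(H2)** The $X_i$ are i.i.d., $E\|X_1\|^{4d}<\infty$, and $\Sigma=E[X_1X_1']$ is positive definite. An intercept is allowed.

**(H3)** The $\varepsilon_i$ are i.i.d., independent of the design, with mean $0$ and variance $\sigma^2\in(0,\infty)$.

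Two tail conditions are assumed only where stated:
$$\textbf{(T1)}\quad \sup_{t>0}t^{2d}P(|\varepsilon_1|>t)<\infty,\qquad\qquad \textbf{(T2)}\quad E|\varepsilon_1|^{2d}<\infty .$$

For an interval of integers $I$, let $\hat\phi_I$ be the LS estimator of minimal norm on $I$. The cost of $I$ is
$$S_\lambda(I)=\min_{\phi\in\mathbb R^p}\Big\{\sum_{i\in I}(Y_i-X_i'\phi)^2+\lambda|I|^\rho J(\phi,\hat\phi_I)\Big\},$$
where $J$ is one of the following:

- the LASSO-type penalty $J(\phi,\psi)=\sum_k|\phi_k|^\gamma$, with $0<\gamma\le2$;
- the adaptive LASSO penalty $J(\phi,\psi)=\sum_k|\phi_k|/|\psi_k|^{g}$, with $g>0$, where $0/0=0$ and $x/0=\infty$ for $x>0$.

We write $\pi\vdash(a,b]$ when $\pi$ is a partition of $(a,b]$ into intervals, called pieces, and $|\pi|$ for their number. For any function $v$ of intervals, $v(\pi)=\sum_{I\in\pi}v(I)$. The estimator $\hat\pi(\lambda,B)$ is any measurable minimizer of
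$$S_\lambda(\pi)+B|\pi|\qquad\text{over all }\pi\vdash(0,n],$$
and $\hat K=|\hat\pi|-1$. It can be computed by dynamic programming. The true partition is $\pi^0$.

Let $D_1(\pi)$ be the largest distance from an endpoint of $\pi$ to the nearest endpoint of $\pi^0$, where $0$ and $n$ count as endpoints. Define $D_2(\pi)$ with the roles of $\pi$ and $\pi^0$ reversed. Then $D=\max(D_1,D_2)$ is the Hausdorff distance.

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they may depend on the model, on $J$ and on $\lambda$. Matrices carry the Frobenius norm.

## 3. The critical constant

### 3.1 Notations

Put $e(I)=|I|^\rho$ and $J_r=J(\phi_r^0,\phi_r^0)\in(0,\infty)$. Minimizing $S_\lambda(\pi)$ amounts to maximizing $w_\lambda(\pi)$, where
$$w_\lambda(I)=\sum_{i\in I}\varepsilon_i^2-S_\lambda(I),\qquad w_\infty(I)=\sum_{i\in I}(\varepsilon_i^2-Y_i^2).$$
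The random fluctuations are measured by
$$R(I)=\max_{h\in\mathbb R^p}\sum_{i\in I}\big[2\varepsilon_iX_i'h-(X_i'h)^2\big],\qquad u(I)=R(I)+\frac1{|I|}\Big\|\sum_{i\in I}(X_iX_i'-\Sigma)\Big\|^2 .$$
Both are subadditive: their value on $I$ is at most their sum over any partition of $I$. Inside a regime, $w_\lambda\le R$. For a random variable $Z\ge0$, let $\|Z\|_*=\sup_{x>0}xP(Z>x)^{\rho}$, which is at most $(EZ^d)^{1/d}$.

A *weight* $v$ assigns to each interval $I$ an integrable function of the observations in $I$, the same function for all intervals of equal length. For an i.i.d. sequence of observations, define
$$F(v)=\sup_n\frac1nE\max_{\pi\vdash(0,n]}v(\pi),\qquad M_n(v)=\max_{0\le a\le b\le n}\ \max_{\pi\vdash(a,b]}v(\pi).$$
The functional $F$ is monotone and convex. By superadditivity, the supremum is also the limit as $n\to\infty$. When it is finite, Kingman's theorem gives $n^{-1}\max_{\pi\vdash(0,n]}v(\pi)\to F(v)$ almost surely.

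The *homogeneous model* is the infinite sequence with a single coefficient $\phi^0\neq0$. For it we write $J_0=J(\phi^0,\phi^0)$ and define
$$f(\lambda)=F(w_\lambda),\qquad \lambda_c(\phi^0)=\inf\{\lambda>0:f(\lambda)=0\},$$
with $\inf\emptyset=\infty$. The function $f$ is nonincreasing and at most $\sigma^2$. It is nonnegative, because Lemmas 1 and 2 below give $E|w_\lambda((0,n])|\le Cn^\rho$. For the change-point model, let $\lambda^*=\max_r\lambda_c(\phi_r^0)$.

### 3.2 Asymptotic behavior

The first lemma is deterministic. It describes the cost of one segment.

**Lemma 1.** *Let $m=|I|$.*

*(i) If $I$ lies in regime $r$, then $|w_\lambda(I)+\lambda J_rm^\rho|\le C(1+u(I))$.*

*(ii) If $I$ lies in one regime, then, with constants independent of $\lambda$,*
$$w_\lambda(I)\le Cu(I)-c\min(m,\lambda m^\rho),\qquad w_\infty(I)\le Cu(I)-cm.$$

*(iii) Suppose that the true change-points cut $I$ into at least two parts $I_j$, and let $s=m-\max_j|I_j|$. For $n$ large,*
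$$w_\lambda(I)\le\sum_jw_\lambda(I_j)-c\min(s,\Delta_n)+C\Big(1+\sum_ju(I_j)\Big).$$

**Lemma 2.** *Let $u_m=u((0,m])$.*

*(i) We have $\sup_mEu_m<\infty$. Under (T1), $\sup_m\|u_m\|_*<\infty$. Under (T2), $\sup_mE(u_m-H)_+^d\to0$ as $H\to\infty$.*

*(ii) We have $\max\{u(I):I\subset(0,n],\,|I|\ge n/4\}=O_P(1)$, and $u_m=O(\log\log m)$ almost surely.*

The next lemma controls all partitions at once with no logarithmic loss, which is what makes the tail conditions exact. A *dyadic* interval has the form $(j2^k,(j+1)2^k]$. Every interval $I$ is the disjoint union of its maximal dyadic subintervals, at most two of each length. Let $\bar y(I)$ be the sum of a weight $y$ over them. If $y$ is subadditive, then $y\le\bar y$.

**Lemma 3.** *There is a constant $A$, depending only on $\rho$, with the following property. Let $y\ge0$ be a weight on any i.i.d. sequence, put $y_k=y((0,2^k])$, and suppose that $\sup_k\|y_k\|_*\le\kappa<\infty$. Then*
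$$EM_n(\bar y-A\kappa e)\le A\kappa n^\rho\quad\text{for all }n.$$
*If also $\sup_kEy_k^d<\infty$, then $\limsup_n n^{-\rho}M_n(\bar y-A\kappa e)\le A\kappa$ almost surely.*

The three remaining lemmas concern the homogeneous model. They bring the error down successively to $o(n)$, $o(n^\rho)$ and $O_P(1)$. A constant $B_0$ is regarded as a weight, with total $B_0|\pi|$.

**Lemma 4.** *Under (T1), $\lambda_c<\infty$. Moreover, for every $\lambda>\lambda_c$ there is $\theta>0$ such that $F(w_\lambda+\theta e)\le0$.*

**Lemma 5.** *Under (T2), for every $\lambda>0$ there are $B_0\ge0$ and $\theta>0$ such that, almost surely,*
$$M_n(w_\lambda-B_0+\theta e)=o(n^\rho),\qquad \max_{I\subset(0,n]}|w_\lambda(I)+\lambda J_0e(I)|=o(n^\rho).$$
*If $\lambda>\lambda_c$, one can take $B_0=0$.*

**Lemma 6.** *Assume (T2), take $B_0$ as in Lemma 5, and let $\tau(\pi)$ be the number of observations outside a longest piece of $\pi$. Then*
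$$\max_{\pi\vdash(0,n]}\big[w_\lambda(\pi)-B_0|\pi|+c\,\tau(\pi)^\rho\big]\le-\lambda J_0n^\rho+O_P(1).$$

We can now say when a transition exists.

**Theorem 1.** *For every $\phi^0\ne0$, we have $\lambda_c(\phi^0)>0$. Moreover, $\lambda_c(\phi^0)<\infty$ if and only if (T1) holds.*

The consistency results follow from a single inequality, valid simultaneously for all $2^{n-1}$ segmentations.

**Theorem 2.** *Assume (T2) and let $\lambda>0$. There are $B_0\geq0$, $c>0$ and random variables $\Xi_n=O_P(1)$ such that, for all $\pi\vdash(0,n]$,*
$$S_\lambda(\pi)+B_0|\pi|\ \ge\ S_\lambda(\pi^0)+cD_1(\pi)^\rho+c\min(D_2(\pi),\Delta_n)-\Xi_n. \tag{1}$$
*If $\lambda>\lambda^*$, one can take $B_0=0$.*

The main result describes the estimator with no second penalty.

**Theorem 3.** *Let $\hat\pi=\hat\pi(\lambda,0)$.*

*(i) If $\lambda<\lambda_c(\phi_r^0)$, then with probability tending to one $\hat\pi$ has at least $cn_r$ change-points inside regime $r$.*

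*(ii) If $\lambda>\lambda^*$, then $\hat K=O_P(n^\rho)$. If in addition (T2) holds, then $D(\hat\pi)=O_P(1)$ and $\hat K=O_P(1)$.*

*(iii) If (T2) fails, then $D(\hat\pi)\to\infty$ in probability for every $\lambda>0$.*

Under (T2) and above $\lambda^*$, the only superfluous pieces therefore have length $O_P(1)$ and lie near a true change-point or an end of the sample. If $h_n\to\infty$ and $h_n\le\Delta_n/2$, exactly $K_0+1$ pieces are longer than $h_n$, with probability tending to one. We leave open what happens under (T2) at $\lambda=\lambda^*$.

### 3.3 Choice of the number of change-points

Any diverging price removes the superfluous pieces, on either side of the transition.

**Theorem 4.** *Fix any $\lambda>0$. The following are equivalent.*

*(a) Condition (T2) holds.*

*(b) For every sequence $B_n\to\infty$ with $B_n=o(\Delta_n)$, the estimator $\hat\pi(\lambda,B_n)$ satisfies $P(\hat K=K_0)\to1$, and its change-points satisfy $\hat l_r-l_r^0=O_P(1)$ for $r\le K_0$.*

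**Remark 1.** Under (T2), conclusion (b) also holds for Ciuperca's logarithmic criterion $n\log(S_\lambda(\pi)/n)+B_nK$, minimized over $K\le K_n$ with $K_0\le K_n=o(n)$. This is proved with Theorem 4. For the adaptive LASSO, her restriction $g<1/4$ is not needed. Her design is deterministic, whereas ours is random.

**Remark 2.** The conditions in (H1) reflect real limits of the method. If $\phi^0=0$ and the errors are unbounded, then $w_\lambda\ge0$, and (13) below gives $f(\lambda)>0$ for every $\lambda$. The protection against false cuts also costs power. Place a regime of length $o(n^\rho)$ at the center of an otherwise homogeneous sample. With a LASSO-type penalty, the trivial partition then beats the true one by at least $(2^{1-\rho}-1-o_P(1))\lambda J_1n^\rho$.

## 4. The Gaussian location model

To see the size of the critical constant, take $p=1$, $X_i=1$, $\phi^0=\mu$ and $\varepsilon_i\sim\mathcal N(0,\sigma^2)$. Use the LASSO with square-root tuning, so that $\gamma=1$ and $\rho=1/2$.

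**Theorem 5.** *There is an absolute constant $C$ such that, for $0<|\mu|\le\sigma$,*
$$\Big|\lambda_c(\mu)-2\sigma\sqrt{2\log(\sigma^2/\mu^2)}\Big|\le C\sigma .$$

In this model the fit soft-thresholds $|I|^{-1/2}\sum_IY_i$ at $\lambda/2$. The critical threshold is thus the universal threshold $\sigma\sqrt{2\log n}$ of Donoho and Johnstone (1994), with $n$ replaced by $\sigma^2/\mu^2$. This is the order of the number of observations needed to distinguish $\mu$ from zero. Longer samples require no further increase of $\lambda$.

## 5. Appendix

Besides standard limit theorems and maximal inequalities, we use the following facts.

**(F1)** For centered i.i.d. $\xi_i$, $q\ge2$ and $\sum a_i^2=1$, we have $E|\sum a_i\xi_i|^q\le C_qE|\xi_1|^q$. This follows from the Marcinkiewicz–Zygmund and Minkowski inequalities.

**(F2)** Let $G$ be a function of independent variables, and let $G_i$ be its infimum over the $i$th variable. If $\sum_i(G-G_i)^2\le s$, then $P(G>EG+x)\le\exp(-x^2/(2s))$ (Boucheron et al., 2013, Theorem 6.7). The same tail bound holds with $s=1$ for a 1-Lipschitz function of a standard Gaussian vector (ibid., Theorem 5.6).

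We write $w$ for $w_\lambda$ when $\lambda$ is fixed.

### 5.1 Proofs of lemmas

**Proof of Lemma 1.** Let $\eta_I(\phi)=\sum_I[(Y_i-X_i'\phi)^2-\varepsilon_i^2]$ and $\langle h\rangle=\min(\|h\|,1)$. Suppose first that $I$ lies in regime $r$. Put $h=\phi-\phi_r^0$, $q=\sum_I(X_i'h)^2$ and $u=u(I)$. Then
$$|\eta_I(\phi)-q|\le2\sqrt{qR(I)}\le q/2+2u,\qquad |q-mh'\Sigma h|\le\sqrt{mu}\,\|h\|^2 .$$
In particular $q\ge(cm-Cu)_+\langle h\rangle^2$. Hence
$$cm\langle h\rangle^2-Cu\le\eta_I(\phi)\le C(m+u)\|h\|^2+Cu. \tag{2}$$
Since $\eta_I(\hat\phi_I)\le0$, it follows that
$$m\langle\hat\phi_I-\phi_r^0\rangle^2\le Cu. \tag{3}$$
The part of $J$ indexed by the support of $\phi_r^0$ is smooth near $(\phi_r^0,\phi_r^0)$, and all terms of $J$ are nonnegative. So, for all $\phi,\psi$,
$$J(\phi,\psi)\ge J_r-C\langle\phi-\phi_r^0\rangle-C\langle\psi-\phi_r^0\rangle. \tag{4}$$
Also $J(\phi_r^0,\psi)\le J_r+C\langle\psi-\phi_r^0\rangle$ for $\psi$ in a fixed neighborhood of $\phi_r^0$.

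(i) By (2)–(4) and $m^\rho\le\sqrt m$,
$$\eta_I(\phi)+\lambda m^\rho J(\phi,\hat\phi_I)\ge\lambda J_rm^\rho+cm\langle h\rangle^2-C\sqrt m\langle h\rangle-C\sqrt u-Cu\ge\lambda J_rm^\rho-C(1+u).$$
This bounds $w(I)$ from above. For the lower bound, take $\phi=\phi_r^0$ if $\hat\phi_I$ is in the neighborhood just mentioned, which gives $w(I)\ge-\lambda J_rm^\rho-C\sqrt u$. Otherwise $m\le Cu$ by (3), and $\phi=0$ gives $w(I)\ge-Cu$.

(ii) By (2) and (3), $\eta_I(\phi)\ge cm(\langle h\rangle^2+\langle\hat\phi_I-\phi_r^0\rangle^2)-Cu$. Either the expression in parentheses exceeds a fixed constant, or $J(\phi,\hat\phi_I)\ge J_r/2$ by (4). This proves the first bound. The second is (2) at $\phi=0$.

(iii) Let a longest part lie in regime $r$, and put $U=\sum_ju(I_j)$. That part has length at least $m/(K_0+1)$. At least $s/2$ observations of $I$ lie on one side of it, so the adjacent part on that side has length at least $\min(s/2,\Delta_n)$. Adjacent coefficients differ, so summing (2) over the parts gives
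$$\eta_I(\phi)\ge cm\langle\phi-\phi_r^0\rangle^2+c\min(s,\Delta_n)-CU. \tag{5}$$

If $s>\Delta_n$, then $w(I)\le-c\Delta_n+CU$, while $\sum_jw(I_j)\ge-C(n^\rho+U)$ by (i). The claim follows from (H1).

If $s\le\Delta_n$, use $\eta_I(\hat\phi_I)\le\eta_I(\phi_r^0)\le C(s+U)$. By (5), $m\langle\hat\phi_I-\phi_r^0\rangle^2\le C(s+U)$. The computation in (i) now gives
$$w(I)\le-\lambda J_rm^\rho-cs+C(1+U+\sqrt s).$$
By (i), $\sum_jw(I_j)\ge-\lambda J_rm^\rho-C(1+U+\sqrt s)$. The terms in $\sqrt s$ are absorbed by $cs/2+C$. ∎

**Proof of Lemma 2.** Given the design, $R(I)$ is a sum of at most $p$ terms $(a'\varepsilon)^2$ with $\|a\|=1$. Thus $ER(I)\le p\sigma^2$.

Split each error at level $t$ and center both parts. By (F1),
$$P(|a'\varepsilon|>2t)\le Ct^{-2}E[\varepsilon_1^2;|\varepsilon_1|>t]+Ct^{-4d}E[|\varepsilon_1|^{4d};|\varepsilon_1|\le t].$$
Under (T1) this is at most $Ct^{-2d}$. Under (T2), the same splitting writes $a'\varepsilon$ as a variable bounded in $L^{4d}$ plus one arbitrarily small in $L^{2d}$, uniformly in $a$. Hence the variables $|a'\varepsilon|^{2d}$ are uniformly integrable. The entries of $X_iX_i'-\Sigma$ belong to $L^{2d}$ and are treated in the same way. This proves (i).

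For (ii), note that $R(I)\le C|I|^{-1}\|\sum_IX_i\varepsilon_i\|^2$ whenever $\sum_IX_iX_i'\succeq|I|\Sigma/2$. Apply Kolmogorov's maximal inequality and the law of the iterated logarithm to the partial sums of $X_i\varepsilon_i$ and $X_iX_i'-\Sigma$. ∎

**Proof of Lemma 3.** By scaling, take $\kappa=1$. Put $q=d+1$. Let $\Psi(v)=v^q$ on $[0,1]$ and $\Psi(v)=1+q(v-1)$ for $v\geq1$. This function is convex, with $\Psi(2v)\le2^q\Psi(v)$ and $\Psi(v)\le q\min(v^q,v)$.

*Step 1: a two-variable inequality.* Let $\Phi=\Psi(\cdot/x)$ with $x>0$. We claim that, if $V,V'\ge0$ are i.i.d. and $EV\le2^{-q-2}a$, then
$$E\Phi((V+V'-a)_+)\le2E\Phi(V). \tag{6}$$
Put $h(v)=v^{-1}\Phi(v)\mathbf 1_{v>a/2}$ and
$$T(v,v')=\Phi(v)+h(v)\Big(2^qv'-\frac a2\mathbf 1_{v'\le a/2}\Big).$$
For $v\ge v'$ we have $\Phi((v+v'-a)_+)\le T(v,v')$. There are three cases.

- If $v\le a/2$, the left side vanishes.
- If $v'\le a/2<v$, it is at most $\Phi(v-a/2)\le(1-a/(2v))\Phi(v)$.
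- If $v'>a/2$, it is at most $\Phi(v+v')\le\Phi(v)+(v'/v)\Phi(2v)$.

Also $T(v',v)\ge0$ for $v\ge v'$. Hence $\Phi((v+v'-a)_+)\le T(v,v')+T(v',v)$ for all $v,v'\geq0$. Take expectations, using independence, $2^qEV\le a/4$ and $P(V\le a/2)\ge1/2$. This gives (6).

*Step 2: the recursion.* For a constant $A_0$ to be chosen, let
$$V_k=\max_\pi[y(\pi)-A_0e(\pi)]+A_02^{k\rho}\ \ge0,$$
where $\pi$ ranges over the partitions of $(0,2^k]$ into dyadic intervals. Then $V_0=y_0$ and
$$V_k=\max(y_k,\ V_{k-1}+V_{k-1}'-a_k),\qquad a_k=A_0(2-2^\rho)2^{(k-1)\rho},$$
where $V'_{k-1}$ is an independent copy of $V_{k-1}$.

Put $C_1=\int_0^\infty\Psi'(s)s^{-d}ds<\infty$, so that $E\Psi(y_j/x)\le C_1x^{-d}$. Let $b=(2C_1)^\rho$ and $A_0=2^{q+2}b/(2-2^\rho)$. Suppose that $EV_j\le b2^{j\rho}$ for all $j<k$. Then (6) applies at each level up to $k$, and for every $x>0$,
$$E\Psi(V_k/x)\le\sum_{j\le k}2^{k-j}E\Psi(y_j/x)\le2^{k+1}C_1x^{-d}. \tag{7}$$
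At $x=b2^{k\rho}$ the right side equals $1$, so Jensen's inequality gives $EV_k\le b2^{k\rho}$. By induction, this bound and (7) hold for all $k$.

Since $\rho<1<q\rho$, we have $\sum_k2^k\Psi(z2^{-k\rho})\le Cz^d$ for $z\ge0$. The first inequality in (7) therefore gives
$$\sum_kP(V_k>\delta2^{k\rho})\le C\delta^{-d}\sum_j2^{-j}Ey_j^d .$$
Under the additional moment assumption, $V_k=o(2^{k\rho})$ almost surely.

*Step 3: general partitions.* Take $k$ with $n\le2^k<2n$. Complete a partition $\pi$ of a subinterval of $(0,n]$ to a partition of $(0,2^k]$ by adding at most two pieces. Split every piece into its maximal dyadic subintervals. The result $\pi'$ satisfies $e(\pi')\le C(e(\pi)+n^\rho)$, with $C$ depending only on $\rho$. Since $\bar y(\pi)\le y(\pi')\le V_k+A_0e(\pi')$, both assertions follow. ∎

**Proof of Lemma 4.** Fix an integer $L$ and take $\Lambda\ge L^{1-\rho}$. In this proof, $c$ and $C$ depend on neither $L$ nor $\Lambda$. Call an interval *short* if $|I|\le L$, and *long* otherwise. Put
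$$\ell(I)=\min(|I|,L^{1-\rho}|I|^\rho)\ge e(I),\qquad \zeta=w_\Lambda-w_\infty,\qquad\zeta_L(I)=\zeta(I)\mathbf 1_{|I|\le L}.$$
Let $n$ be a multiple of $2L$ and $\pi\vdash(0,n]$. The symbol $\mathcal R_n$ stands for nonnegative random variables that do not depend on $\pi$ and have expectation $O(n^\rho)$ for fixed $L,\Lambda$.

*Step 1: runs of short pieces.* Merge each maximal run of short pieces into one interval, obtaining a partition $\pi^*$. Since $w_\infty$ is additive, Lemma 1(ii) gives
$$w_\Lambda(\pi)\le\zeta_L(\pi)+Cu(\pi^*)-c\ell(\pi).$$
There are at most $\ell(\pi)/L$ long pieces, hence at most $\ell(\pi)/L+1$ runs. Each run $Q$ satisfies $|Q|^\rho\le L^\rho+L^{\rho-1}|Q|$. Thus $e(\pi^*)\le2L^{\rho-1}\ell(\pi)+L^\rho$. Lemmas 2(i) and 3, applied to $u$, yield
$$w_\Lambda(\pi)\le\zeta_L(\pi)-(c-CL^{\rho-1})\ell(\pi)+\mathcal R_n. \tag{8}$$

*Step 2: blocks.* Block $j$ is $(jL,(j+1)L]$. Mark it if it contains the first point of a piece of $\pi$. Let $\pi^L$ be the partition of the block indices into marked singletons and maximal strings of unmarked indices.

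A string of $k$ unmarked blocks lies inside one long piece $I$, so $k^\rho\le\ell(I)/L$. Different strings lie in different pieces. If $j$ is marked and is not the last index, the pieces starting in blocks $j$ and $j+1$ cover block $j+1$, so their total $\ell$ is at least $L$. Hence at most $2\ell(\pi)/L+1$ blocks are marked, and
$$e(\pi^L)\le3\ell(\pi)/L+1. \tag{9}$$

Let $Z_j$ be the largest sum of $\zeta$ over disjoint subintervals of $(jL,(j+2)L]$. Then $\zeta_L(\pi)\le\sum_{j\text{ marked}}Z_j$. The $Z_j$ with $j$ even are i.i.d., as are those with $j$ odd. Restricting $\pi^L$ to either parity class does not increase $e$. Apply Lemma 3 in each class to the weight equal to $Z_j$ on singletons and to zero on longer intervals. With (9), this gives
$$\zeta_L(\pi)\le C\|Z_0\|_*\,\ell(\pi)/L+\mathcal R_n, \tag{10}$$
where $C$ depends only on $\rho$.

*Step 3: the size of $Z_0$.* We have $0\le Z_0\le\sum_{i\le2L}Y_i^2$. Under (T1), for $x\ge x_0(L)$,
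$$P(Z_0>x)\le2LP(Y_1^2>x/2)+4L^2P(Y_1^2>x/(4L))^2\le CLx^{-d}.$$
As $\Lambda\to\infty$, every fitted coefficient tends to zero, so $Z_0\to0$ almost surely. Therefore $\sup_{x\le x_0}x^dP(Z_0>x)\to0$, and $\|Z_0\|_*\le CL^\rho$ for all large $\Lambda$.

Combine this with (8) and (10), choosing first $L$ and then $\Lambda$ large. We obtain $F(w_\Lambda+ce)\le0$ for all large $\Lambda$. In particular $\lambda_c<\infty$.

Finally, let $\lambda>\lambda_c$. Write $\lambda=(1-s)\lambda'+s\Lambda$ with $\lambda_c<\lambda'<\lambda<\Lambda$. As a maximum of affine functions, $w_\lambda$ is convex in $\lambda$. Hence
$$F(w_\lambda+sce)\le(1-s)F(w_{\lambda'})+sF(w_\Lambda+ce)\le0.\qquad∎$$

**Proof of Lemma 5.** Put $z=w+\lambda J_0e$.

*Step 1: truncation.* Fix $\delta>0$. By Lemma 1(i) and subadditivity,
$$|z(I)|\le C\big(1+2H(1+\log_2|I|)\big)+\bar y(I),\qquad y=C(u-H)_+ .$$
By Lemma 2(i), choose $H$ so that Lemma 3 applies to $y$ with $A\kappa=\delta$. Choose $L$ so that the first term on the right is at most $\delta|I|^\rho$ for $|I|>L$, and let $H'$ be its value at $|I|=L$.

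Define $\tilde z(I)$ as $z(I)$ truncated to $[-H',H']$ if $|I|\le L$, and as $0$ otherwise. Then $|z-\tilde z|\le\delta e+\bar y$. By Lemma 3, the variable $T_n=M_n(|z-\tilde z|-2\delta e)$ satisfies
$$ET_n\le\delta n^\rho,\qquad\limsup_n n^{-\rho}T_n\le\delta\quad\text{a.s.} \tag{11}$$
For $I\subset(0,n]$ we have $|z(I)|\le H'+2\delta n^\rho+T_n$. As $\delta$ is arbitrary, the second assertion follows.

*Step 2: choice of $B_0$.* There are $B_0\geq0$ and $\theta>0$ such that $v=w-B_0+2\theta e$ has $F(v)\le0$. For $\lambda>\lambda_c$, Lemma 4 gives this with $B_0=0$. In general, use Step 1 with $\delta=\theta=\lambda J_0/4$ and take $B_0=H'$. Then $v\le|z-\tilde z|-2\delta e$, and (11) applies.

*Step 3: concentration.* Keep $v$ fixed, and repeat Step 1 with an arbitrary $\delta<\theta/5$. Put $\tilde v=v-(z-\tilde z)-2\delta e$, so that $\tilde v-\tilde z$ is deterministic. For partitions of subintervals of $(0,n]$,
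$$\tilde v(\pi)\le v(\pi)+T_n,\qquad v(\pi)\le\tilde v(\pi)+4\delta e(\pi)+T_n. \tag{12}$$

Let $G$ be the maximum of $\tilde v(\pi)$ over the partitions of a given $(a,b]\subset(0,n]$ into exactly $N$ pieces. Since $F(v)\le0$, (11) and (12) give $EG\le\delta n^\rho$.

Fix a maximizing partition. Changing one observation lowers $G$ by at most $2H'$. It cannot lower $G$ at all unless that observation lies in a piece of length at most $L$, and there are at most $LN$ such observations. By (F2) with $s=4H'^2LN$,
$$P\big(G>EG+\delta(N+n^\rho)\big)\le\exp\Big(-\frac{\delta^2n^\rho}{2H'^2L}\Big).$$
Sum over the at most $n^3$ triples $(a,b,N)$ and apply the Borel–Cantelli lemma. Since $|\pi|\le e(\pi)$, almost surely for large $n$ all these partitions satisfy $\tilde v(\pi)\le2\delta n^\rho+\delta e(\pi)$. By (11) and (12), $\limsup_n n^{-\rho}M_n(v-\theta e)\le3\delta$. Let $\delta\to0$. ∎

**Proof of Lemma 6.** Put $v=w-B_0$, $\beta=\lambda J_0$ and $\tau=\tau(\pi)$. We first show that almost surely, uniformly in $\pi\vdash(0,n]$,
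$$v(\pi)\le-\beta n^\rho\min\{2,(1-\tau/n)^{\rho-1}\}+o(n^\rho). \tag{$*$}$$
If $\theta e(\pi)\ge2\beta n^\rho$, this follows from Lemma 5.

Otherwise, fix a small $\delta>0$. The pieces shorter than $\delta n$ have total length at most $(\delta n)^{1-\rho}e(\pi)\le C\delta^{1-\rho}n$. There are at most $1/\delta$ other pieces, and they satisfy
$$\sum|I|^\rho\ge(n-\tau)^{\rho-1}(1-C\delta^{1-\rho})n .$$
By Lemma 5, each of them has $v(I)\le-\beta|I|^\rho+o(n^\rho)$, and each of the at most $1+1/\delta$ runs of shorter pieces contributes at most $o(n^\rho)$. Letting $\delta\to0$ proves $(*)$.

For $\tau\ge n/16$, the lemma follows from $(*)$. Moreover, $(*)$ shows that
$$\Xi=\sup_{a\ge0}\max_{\pi\vdash(0,a]}[v(\pi)+\beta a^\rho/2]<\infty\quad\text{a.s.}$$
The weight $v$ does not depend on the order of the observations within an interval. By time reversal, the analogous supremum over intervals $(n-b,n]$ is stochastically at most $\Xi$.

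Now let $\tau<n/16$, and let the longest piece be $(a,n-b]$, so that $a+b=\tau$. Apply Lemmas 1(i) and 2(ii) to this piece. Since $a^\rho+b^\rho\ge\tau^\rho$, we get, uniformly in $\pi$,
$$v(\pi)\le-\beta(n-\tau)^\rho-\beta\tau^\rho/2+O_P(1).$$
It remains to note that $(n-\tau)^\rho\ge n^\rho-\tau n^{\rho-1}\ge n^\rho-\tau^\rho/4$. ∎

### 5.2 Proofs of theorems

**Proof of Theorem 1.** As $\lambda\downarrow0$, $w_\lambda(\{1\})$ increases to $\varepsilon_1^2\mathbf 1_{X_1\ne0}$. So $f(\lambda)\ge Ew_\lambda(\{1\})>0$ for small $\lambda$. The sufficiency of (T1) is in Lemma 4.

For necessity, fix $\lambda$, and choose $H$ such that $\mathcal X=\{x:1/H\le\|x\|\le H\}$ has positive probability. We claim that
$$w(\{i\})\ge c\varepsilon_i^2\qquad\text{if }X_i\in\mathcal X\text{ and }|\varepsilon_i|\ge C. \tag{13}$$
Here $\hat\phi_{\{i\}}=Y_iX_i/\|X_i\|^2$. Let $X_{ik}$ be a coordinate of largest modulus. Take $\phi_k=sY_i/X_{ik}$ with $0<s<1$, and set the other coordinates to zero. For $|Y_i|\ge1$, both penalties satisfy $J\le C_1(1+s^2Y_i^2)$. The choice $s=1/(1+C_1\lambda)$ gives $S_\lambda(\{i\})\le(1-s)Y_i^2+C_1\lambda$. Since $|Y_i-\varepsilon_i|\le H\|\phi^0\|$, (13) follows.

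Suppose that (T1) fails. By (13), $q(x)=P(w(\{1\})>x)$ satisfies $x^dq(x)\to\infty$ along some sequence $x\to\infty$. Put $N=\lceil1/q(x)\rceil$, so that $N\to\infty$ and $N^\rho=o(x)$.

With probability at least $1-\exp(-1)$, some $i\in(N,2N]$ has $w(\{i\})>x$. With probability tending to one, every subinterval of $(0,3N]$ of length at least $N$ has $w\ge-CN^\rho$, by Lemmas 1(i) and 2(ii). So, for large $x$, isolating such an $i$ gives a partition of weight at least $x/2$ with probability at least $1/2$. On the complementary event use the trivial partition. Then
$$E\max_{\pi\vdash(0,3N]}w(\pi)\ge x/4-CN^\rho>0 .$$
Hence $f(\lambda)>0$ for every $\lambda$. ∎

**Proof of Theorem 2.** Let $\pi_r$ be the partition that $\pi$ induces on regime $r$, and put $\tau_r=\tau(\pi_r)$. Then $\sum_r|\pi_r|\le|\pi|+K_0$ and $D_1(\pi)\le\max_r\tau_r$.

At most $K_0$ pieces of $\pi$ straddle a true change-point. Such a change-point is within distance $s$ of an end of its piece, with $s$ as in Lemma 1(iii). That lemma therefore gives
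$$w(\pi)\le\sum_rw(\pi_r)-c\min(D_2(\pi),\Delta_n)+C(1+U(\pi)), \tag{14}$$
where $U(\pi)$ is the sum of $u$ over the first and last pieces of all the $\pi_r$. This step does not use (T2).

A first or last piece of $\pi_r$ has length either at least $n_r/2$ or at most $\tau_r$. By Lemma 2(ii) and time reversal, for each $\delta>0$,
$$U(\pi)\le\delta\sum_r\tau_r^\rho+O_P(1)\quad\text{uniformly in }\pi .$$

Let $B_0$ be the largest of the constants that Lemma 5 gives for the different regimes. By Lemma 6, uniformly in $\pi$,
$$w(\pi_r)-B_0|\pi_r|\le-\lambda J_rn_r^\rho-c\tau_r^\rho+O_P(1).$$
Finally, $w(\pi^0)=-\lambda\sum_rJ_rn_r^\rho+O_P(1)$ by Lemmas 1(i) and 2(i). Insert these bounds in (14) with $\delta$ small. Since $S_\lambda(\pi)-S_\lambda(\pi^0)=w(\pi^0)-w(\pi)$, we obtain (1). ∎

**Proof of Theorem 3.** Let $W_r$ be the maximum of $w$ over the partitions of regime $r$. Optimality gives $w(\hat\pi)\ge\sum_rW_r$, and Lemma 2(ii) gives $\max_\pi U(\pi)=O_P(\log\log n)$. By (14), for every $r$,
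$$w(\hat\pi_r)\ge W_r-O_P(\log\log n). \tag{15}$$

(i) Let $f$ refer to $\phi_r^0$. By (15) and Kingman's theorem, $w(\hat\pi_r)/n_r\ge f(\lambda)-o_P(1)$, where $f(\lambda)>0$.

Suppose that $\hat\pi_r$ has at most $\delta n_r$ change-points. Divide the regime into blocks of length $L$ and a shorter remainder. Split the remainder, and every block cut by $\hat\pi_r$, into singletons. This gives a refinement of $\hat\pi_r$. Use $w\le R$, the subadditivity of $R$, and $R(\{i\})\le H+(\varepsilon_i^2-H)_+$. The law of large numbers yields
$$w(\hat\pi_r)/n_r\le p\sigma^2/L+E(\varepsilon_1^2-H)_++HL\delta+o_P(1).$$
For $L,H$ large and then $\delta$ small, the deterministic part is below $f(\lambda)/2$. The supposed event thus has probability tending to zero.

(ii) Since $\lambda^*<\infty$, (T1) holds by Theorem 1. Take $\theta$ from Lemma 4, and let $W_r^\theta$ be the maximum of $w+\theta e$ over the partitions of regime $r$. Then $EW_r^\theta\le0$ and $EW_r\ge-Cn_r^\rho$. So the nonnegative variable $W_r^\theta-W_r$ is $O_P(n^\rho)$. By (15),
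$$\theta|\hat\pi_r|\le\theta e(\hat\pi_r)\le W_r^\theta-w(\hat\pi_r)=O_P(n^\rho).$$
Under (T2), inequality (1) with $B_0=0$ gives $D(\hat\pi)=O_P(1)$. Also $\hat K\le(K_0+2)(2D(\hat\pi)+1)$.

(iii) Consider the homogeneous model with coefficient $\phi_1^0$. By (13) and the failure of (T2), $\sum_iP(w(\{i\})>Hi^\rho)=\infty$ for every $H$. These events are independent, so $\limsup_ii^{-\rho}w(\{i\})=\infty$ almost surely.

For $2\le i\le n_1/2$, let $\pi^i$ be obtained from $\pi^0$ by isolating observation $i$. By Lemmas 1(i) and 2(ii), uniformly in $i$,
$$w(\pi^i)-w(\pi^0)\ge w(\{i\})-Ci^\rho-O_P(1).$$
Hence $\Gamma_n=\max_i[w(\pi^i)-w(\pi^0)]\to\infty$ in probability. Choose a deterministic $b_n\to\infty$ so slowly that $b_n=o(\Delta_n)$ and $\Gamma_n/b_n\to\infty$ in probability. For any $0\le B_n\le b_n$,
$$w(\hat\pi(\lambda,B_n))-w(\pi^0)\ge\Gamma_n-(K_0+3)B_n\to\infty\quad\text{in probability}.$$

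On the other hand, fix $H$ and consider the partitions with $D(\pi)\le H$. Each $\pi_r$ has a piece of length at least $n_r-2H$, and its other pieces lie within $H$ of the ends of the regime. Lemmas 1(i) and 2 and inequality (14) give $w(\pi)\le w(\pi^0)+O_P(1)$ uniformly over these partitions. Therefore
$$D(\hat\pi(\lambda,B_n))\to\infty\ \text{ in probability whenever }0\le B_n\le b_n. \tag{16}$$
Take $B_n=0$. ∎

**Proof of Theorem 4 and Remark 1.** If (T2) fails, then (16) with $B_n=b_n$ contradicts (b).

Assume (T2). Optimality gives $S_\lambda(\hat\pi)-S_\lambda(\pi^0)\le B_n(K_0-\hat K)$. With (1), this yields
$$(B_n-B_0)(\hat K-K_0)+cD_1(\hat\pi)^\rho+c\min(D_2(\hat\pi),\Delta_n)\le O_P(1).$$
If $\hat K>K_0$, the left side is at least $B_n-B_0$ for large $n$. If $\hat K<K_0$, then $D_2(\hat\pi)\ge\Delta_n/2$, and the left side is at least $c\Delta_n/2-K_0B_n$. Both bounds diverge, so $P(\hat K=K_0)\to1$. The same inequality then gives $D(\hat\pi)=O_P(1)$.

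For the logarithmic criterion, note that $S_\lambda(\pi^0)/n\to\sigma^2$ in probability. With probability tending to one, its minimizer $\hat\pi$ satisfies $\sigma^2/2\le S_\lambda(\hat\pi)/n\le2\sigma^2$. The lower bound follows from (1) and $K_n=o(n)$, and the upper bound from optimality and $B_n=o(n)$. The mean value theorem then gives $S_\lambda(\hat\pi)-S_\lambda(\pi^0)\le s_nB_n(K_0-\hat K)$ for some $s_n\in[\sigma^2/2,2\sigma^2]$. The preceding argument applies with $s_nB_n$ in place of $B_n$. ∎

**Proof of Theorem 5.** By scaling and symmetry, take $\sigma=1$ and $0<\mu\le1$. All constants in this proof are absolute. Put $t=\lambda/2$ and $s(I)=\sum_I\varepsilon_i$. For a given $I$, write $\xi=s(I)/\sqrt{|I|}$ and $\nu=\mu\sqrt{|I|}$. Soft thresholding gives
$$\zeta(I):=w(I)-w_\infty(I)=(|\nu+\xi|-t)_+^2,\qquad w(I)=\xi^2-h(\nu+\xi),$$
where $h(x)=x^2-(|x|-t)_+^2$.

*Lower bound.* We have
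$$f(\lambda)\ge Ew(\{1\})\ge-\mu^2+P(\varepsilon_1>t+1)>-\mu^2+\exp(-(t+3)^2/2).$$
Thus $\lambda_c/2\ge\sqrt{2\log\mu^{-2}}-3$.

*Upper bound.* Let $H\ge1$ be a constant to be chosen, and put $L=\lceil H/\mu^2\rceil$. We use $\ell,\pi^*,\pi^L,\zeta_L,Z_0$ and $\mathcal R_n$ from the proof of Lemma 4, with $\lambda$ in place of $\Lambda$. Inequalities (9) and (10) hold for any tuning constant.

For $k=1,2,4,\ldots\le2L$ and $0\le j<2L/k$, let $G_{k,j}$ be the maximum of $|s(I)|/\sqrt{|I|}$ over the intervals with $k\le|I|<2k$ and first point in $(jk,(j+1)k]$. Doob's inequality gives $EG_{k,j}\le C_0$. Take
$$t=\sqrt{2\log L}+\sqrt{2H+2}+C_0,\qquad \chi_{k,j}=\big(G_{k,j}-C_0-\sqrt{2\log L}\big)_+^2 .$$
A disjoint family contains at most one interval of each class $(k,j)$, and $\nu\le\sqrt{2H+2}$ when $|I|\le2L$. Hence $Z_0\le\sum_{k,j}\chi_{k,j}$.

Gaussian concentration gives $P(\chi_{k,j}>x)\le L^{-1}\exp(-x/2)$. For fixed $k$ there are at most $4L/k$ variables $\chi_{k,j}$, and two of them are independent when their indices differ by at least $3$. Their sum therefore has $L^2$ norm at most $Ck^{-1/2}$. Summing over $k$ gives $\|Z_0\|_*\le C$, independently of $H$. By (10),
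$$\zeta_L(\pi)\le C\ell(\pi)/L+\mathcal R_n. \tag{17}$$

Next put $u'(I)=s(I)^2/\max(|I|,L)$. The function $h$ is even and convex, with $\min(x^2,t|x|)\le h(x)\le x^2$. So $h(\nu+\xi)\ge2h(\nu/2)-\xi^2$. Since $2t\ge\mu\sqrt L$, every long piece satisfies
$$w(I)\le2u'(I)-\mu^2\ell(I)/2 .$$
Every run $Q$ of short pieces satisfies
$$w_\infty(Q)=-2\mu s(Q)-\mu^2|Q|\le4u'(Q)+\tfrac14\mu^2\max(|Q|,L)-\mu^2|Q|.$$
There is at most one more run than there are long pieces, so $\sum_Q\max(|Q|,L)\le\ell(\pi)+L$. Consequently,
$$w(\pi)\le\zeta_L(\pi)+4u'(\pi^*)-\tfrac14\mu^2\ell(\pi)+\tfrac14\mu^2L. \tag{18}$$

Define a weight $y$ on the i.i.d. sequence of blocks. On a single block it equals $L^{-1}\max s(I)^2$, the maximum being over the subintervals of that block. On a union $I$ of two or more consecutive blocks it equals $s(I)^2/|I|$. This weight is subadditive, and Doob's inequality shows that it is bounded in $L^2$.

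An element $I$ of $\pi^*$ is covered by the elements of $\pi^L$ that it meets. These contain at most $|I|+2L$ observations, and only single marked blocks can be met partially. By the Cauchy–Schwarz inequality, $u'(I)$ is at most three times the sum of $y$ over them. Each block meets at most three elements of $\pi^*$, and each unmarked string meets only one. Lemma 3 and (9) give
$$u'(\pi^*)\le9y(\pi^L)\le C\ell(\pi)/L+\mathcal R_n .$$

Together with (17) and (18), this shows that $w(\pi)\le(C-H/4)\ell(\pi)/L+\mathcal R_n$, where $C$ does not depend on $H$. Choose $H\geq4C$. Then $f(2t)=0$, and so $\lambda_c/2\le t\le\sqrt{2\log\mu^{-2}}+C$. ∎

## References

Baslingker, J., Spivak, D. and Virág, B. (2026). Sharp integral condition for linear growth of greedy lattice animals. arXiv:2611.24341.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

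Chen, F. and Nkurunziza, S. (2014). A short note on model selection by LASSO methods in a change-point model. arXiv:1403.1830.

Ciuperca, G. (2014). Model selection by LASSO methods in a change-point model. *Statistical Papers*, 55, 349–374. arXiv:1107.0865.

Cox, J. T., Gandolfi, A., Griffin, P. S. and Kesten, H. (1993). Greedy lattice animals I: upper bounds. *Annals of Applied Probability*, 3, 1151–1169.

Derrida, B. and Retaux, M. (2014). The depinning transition in presence of disorder: a toy model. *Journal of Statistical Physics*, 156, 268–290.

Ding, J., Xiang, Y., Shen, L. and Tarokh, V. (2017). Multiple change point analysis: fast implementation and strong consistency. *IEEE Transactions on Signal Processing*, 65. arXiv:1605.00346.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81, 425–455.

Fearnhead, P. and Rigaill, G. (2019). Changepoint detection in the presence of outliers. *Journal of the American Statistical Association*, 114, 169–183.

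Giacomin, G. and Toninelli, F. L. (2005). Estimates on path delocalization for copolymers at selective interfaces. *Probability Theory and Related Fields*, 133, 464–482.

Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. *Annals of Statistics*, 28, 1356–1378.

Lacoin, H. (2017). The rounding of the phase transition for disordered pinning with stretched exponential tails. *Annals of Applied Probability*, 27. arXiv:1405.6875.

Leonardi, F. and Bühlmann, P. (2016). Computationally efficient change point detection for high-dimensional regression. arXiv:1601.03704.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society B*, 58, 267–288.

Torri, N. (2016). Pinning model with heavy tailed disorder. *Stochastic Processes and their Applications*, 126. arXiv:1408.1367.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Annals of Statistics*, 51, 1586–1610.

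Xu, H., Wang, D., Zhao, Z. and Yu, Y. (2024). Change-point inference in high-dimensional regression models under temporal dependence. *Annals of Statistics*, 52. arXiv:2207.12453.

Yao, Y.-C. (1988). Estimating the number of change-points via Schwarz' criterion. *Statistics and Probability Letters*, 6, 181–189.

Zhang, N. R. and Siegmund, D. O. (2007). A modified Bayes information criterion with applications to the analysis of comparative genomic hybridization data. *Biometrics*, 63, 22–32.

Zheng, C., Eckley, I. A. and Fearnhead, P. (2022). Consistency of a range of penalised cost approaches for detecting multiple changepoints. *Electronic Journal of Statistics*, 16. arXiv:1911.01716.

Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association*, 101, 1418–1429.
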